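# Sharp Almost Sure Best-Iterate Rates for Stochastic Gradient Methods with Clipping and Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clipping a stochastic gradient at a level $q$ and adding Gaussian noise to it (SGD-CN) is the basic step of private training. For step sizes of order $t^{-(1-\theta)}$ with $\theta<1/2$, Mukherjee and Liu proved the almost sure (a.s.) best-iterate rate $o(t^{-\theta})$, both for the squared gradient norm and for the strongly convex optimality gap. We obtain polynomially faster rates. For $d\ge3$ they are governed by the effective dimension $D=d+\sigma_g^2/(q\sigma_{CN})^2$, where $\sigma_g$ bounds the gradient noise and $\sigma_{CN}>0$ is the noise multiplier. In the strongly convex case we find the exact worst-case exponent under the same assumptions. It equals $1-\theta+2\theta/(D-2)$ when $D\ge4$. For nonconvex objectives with a Hölder continuous Hessian, larger steps give an exponent above $1/2$ in every dimension. If the Hessian is Lipschitz, $D\ge10$ and $\sigma_g\le q\sigma_{CN}$, the optimal exponent over $\theta\in(0,1)$ is exactly $\frac12+\frac1{2(D-3)}$. All results also hold with heavy-ball and Nesterov momentum.

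## I. Introduction

Differentially private training limits the influence of each sample by clipping its gradient, and then hides that influence with Gaussian noise [2]. Since a model is usually trained once, guarantees for a single trajectory are of particular interest. Mukherjee and Liu [1] recently gave such guarantees for SGD-CN and its two standard momentum variants. They assume smoothness, gradient noise bounded by $\sigma_g<q$, and steps $\alpha_t=\Theta(t^{-(1-\theta)})$ with $\theta<1/2$, and they prove

$$G_t:=\min_{1\le i\le t}\|\nabla f(x_i)\|^2=o(t^{-\theta})\quad\text{a.s.}$$

Under strong convexity they obtain the same rate for $\min_{i\le t}(f(x_i)-f^*)$. They ask for a sharper dependence on $q$, $\sigma_g$ and $\sigma_{CN}$.

Their supermartingale argument bounds the minimum by a weighted average, so the noise enters only as a cost. The minimum, however, is determined by rare close approaches to a stationary point, and the added noise produces such approaches. Counting them is delicate, because the covariance of the gradient noise may depend arbitrarily on the state. In the nonconvex case the Hessian also changes along the path and may have eigenvalues of both signs and of many sizes.

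The condition on the threshold reflects the clipping bias analyzed in [3]. For unclipped methods, the a.s. rates of [4], [5] have exponents approaching $1/2$ on nonconvex problems, and those of [5] approach $1$ on strongly convex problems. Near a regular minimizer, the law of the iterated logarithm gives exponent $1-\theta$ for the last iterate [6]. Recent work treats last iterates on convex problems [7], [8] and tail probabilities of $G_t$ [9]. Closest to our nonconvex result, Fang, Lin and Zhang [10] reach exponent $4/7$ with a Lipschitz Hessian, but for an average of iterates and with a step tuned to the target accuracy. Drori and Shamir [11] show that, without averaging, standard step sizes cannot beat exponent $1/2$, even on quadratics with Gaussian noise. The dimension of their examples grows with the horizon.

Here the problem, and hence its dimension, is fixed. Theorem 1 raises the strongly convex exponent of [1] from $\theta$ to an explicit $\kappa(\theta)>1-\theta$, which can exceed $1$. Theorem 2 extends the nonconvex rate past $\theta=1/2$ when the Hessian is Hölder continuous. Theorem 3 and Corollary 1 give the matching lower bounds stated in the abstract.

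Several tools come from earlier work. Closest approaches of random walks were studied by Dvoretzky and Erdős [12], and power Lyapunov functions go back to Lamperti [13]. The effect of tangential noise on the effective dimension of a walk is described in [14]. We treat momentum with the change of variables used in [1], [5], and we follow [10] in splitting a trajectory at its exits from small balls. The main new ingredient is a multiscale hitting estimate that is uniform over the spectrum of the Hessian (Lemmas 5 and 6).

## II. Preliminaries and Assumptions

**Problem statement:** Given $f:\mathbb R^d\to\mathbb R$, we seek the largest exponent $\gamma$ for which $G_t\le t^{-\gamma+o(1)}$ a.s. We write $\mathcal F_t$ for the history before the $t$-th oracle call and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Definition 1 (SGD-CN and its momentum variants [1], [2]).** Let $g_t=\nabla f(x_t;\xi_t)$ and

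$$g_t^{CN}=\operatorname{clip}_q(g_t)+q\zeta_t,\qquad \operatorname{clip}_q(g)=\min\{1,q/\|g\|\}\,g,$$

where $\zeta_t\sim\mathcal N(0,\sigma_{CN}^2I)$ is independent of $(\mathcal F_t,\xi_t)$. Fix $\beta\in[0,1)$ and a deterministic point $x_1=x_0=\tilde x_1$. The heavy-ball method (SHB-CN) is

$$x_{t+1}=x_t-\alpha_tg_t^{CN}+\beta(x_t-x_{t-1}),$$

and Nesterov's method (SNAG-CN) is

$$\tilde x_{t+1}=x_t-\alpha_tg_t^{CN},\qquad x_{t+1}=\tilde x_{t+1}+\beta(\tilde x_{t+1}-\tilde x_t).$$

Both reduce to SGD-CN when $\beta=0$.

**Assumption 1 ($L$-smoothness).** The gradient $\nabla f$ is $L$-Lipschitz, and $f^*:=\inf f>-\infty$.

**Assumption 2 (Bounded gradient noise).** We have $\mathbb E_tg_t=\nabla f(x_t)$ and $\|g_t-\nabla f(x_t)\|\le\sigma_g$ a.s.

**Assumption 3 (Strong convexity).** The function $f$ is $\mu$-strongly convex for some $\mu>0$.

**Assumption 4 (Hölder Hessian).** There are $M$ and $\nu\in(0,1]$ with $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|^\nu$ for all $x,y$.

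Every result below applies to all three methods. Throughout, Assumptions 1 and 2 hold, $q>\sigma_g$, $\sigma_{CN}>0$, and the steps are positive and deterministic with

$$\alpha_t=\Theta(t^{-(1-\theta)}),\qquad\theta\in(0,1).\tag{1}$$

Assumptions 3 and 4 are used only where stated.

**Definition 2 (Effective dimension).** Let $s=q\sigma_{CN}$, $\rho=\sigma_g^2/s^2$ and $D=\max\{d+\rho,2\}$. Define

$$\kappa(\theta)=\begin{cases}1-\theta+\dfrac{2\theta}{D-2},&D(1-\theta)\ge2,\\[2mm]2(1-\theta)+\dfrac{2-D(1-\theta)}{d},&D(1-\theta)\le2.\end{cases}\tag{2}$$

The first branch lies in $(1-\theta,\,2(1-\theta)]$ and the second is at least $2(1-\theta)$. They agree when $D(1-\theta)=2$.

## III. Background and Lemmas on Hitting Probabilities

We use one result of [1].

**Proposition 1 (Theorem 4 of [1]).** Suppose Assumptions 1 and 2 hold, $f$ has a minimizer, $q>\sigma_g$, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Then $\nabla f(x_t)\to0$ a.s. for all three methods.

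Set $v_t=x_t-x_{t-1}$ for SHB-CN and $v_t=x_t-\tilde x_t$ for SNAG-CN. With $z_t=x_t+\frac\beta{1-\beta}v_t$ and $\eta_t=\alpha_t/(1-\beta)$, substitution gives

$$z_{t+1}=z_t-\eta_tg_t^{CN},\quad v_{t+1}=\beta v_t-\beta_1\alpha_tg_t^{CN},\quad x_{t+1}=x_t+\beta v_t-\beta_2\alpha_tg_t^{CN},\tag{3}$$

where $(\beta_1,\beta_2)$ equals $(1,1)$ and $(\beta,1+\beta)$, respectively.

Write $g_t^{CN}=h_t+w_t$ with $h_t=\mathbb E_t\operatorname{clip}_q(g_t)$, so that $\|h_t\|\le q$. Put $q_0=q-\sigma_g$. As observed in [1], $\|g_t-\operatorname{clip}_q(g_t)\|\le(\|\nabla f(x_t)\|-q_0)_+$. Therefore

$$\begin{gathered}h_t=\nabla f(x_t)\quad\text{if }\|\nabla f(x_t)\|\le q_0,\\ \langle\nabla f(x_t),h_t\rangle\ge\|\nabla f(x_t)\|\min\{\|\nabla f(x_t)\|,q_0\}.\end{gathered}\tag{4}$$

The martingale difference $w_t$ is a bounded vector plus an independent Gaussian, so it is conditionally sub-Gaussian with a uniform constant. Since clipping is nonexpansive,

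$$\mathbb E_t[w_tw_t^\top]=s^2I+\Sigma_t,\qquad\Sigma_t\succeq0,\qquad\operatorname{tr}\Sigma_t\le\sigma_g^2=\rho s^2.\tag{5}$$

**Conventions.** We work with times in $[N,4N]$, where $N$ is a power of two, and set

$$a=N^{-(1-\theta)},\qquad\Lambda=\log N.$$

Thus $\eta_t\asymp a$. The positive constants $c,C$ may change between occurrences. They may depend on the problem, the method and the fixed parameters $\gamma,p,J$ used below, but not on $N$, the time or the sample. Estimates are asserted for all $N$ above a deterministic threshold. The Borel–Cantelli lemma is applied along powers of two, along which $N^{-c}$ is summable. Bounds conditional on $\mathcal F_i$ extend to stopping times by partitioning on their values.

**Lemma 1 (Regularity of the noise).** Let $S$ be the first $k\in[N,4N]$ such that

$$\|v_k\|>a\Lambda\quad\text{or}\quad\Big\|\sum_{t=i}^{k-1}\eta_tw_t\Big\|>a\Lambda\sqrt{k-i}\ \text{ for some }i\in[N,k),$$

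with $S=\infty$ if there is none. Almost surely, $S=\infty$ for all large $N$.

*Proof.* Unrolling (3) gives $\|v_k\|\le Ca(1+\max_{t<4N}\|\zeta_t\|)$. Gaussian tails, the sub-Gaussian Azuma inequality and a union bound over $i,k$ give $\mathbb P(S<\infty)\le CN^2e^{-c\Lambda^2}$, which is summable. ∎

By the definition of the stopping time $S$,

$$\|x_t-z_t\|\le Ca\Lambda\ \text{ if }t<S,\qquad\|z_{t+1}-z_t\|\le Ca\Lambda\ \text{ if }t+1<S.\tag{6}$$

**Lemma 2 (Scalar recursion).** Let $N\le i<k<S$ and $|\lambda|\le L$. Let $w_t'$ be the component of $w_t$ along a unit vector that does not depend on $t$. Suppose that

$$y_{t+1}=y_t-\eta_t(b+\lambda y_t+e_t+w_t'),\qquad|e_t|\le\bar e,\qquad i\le t<k.$$

Put $\pi_t=\prod_{u=t+1}^{k-1}(1-\eta_u\lambda)$, $\Pi=\pi_{i-1}$, $A=\sum_{t=i}^{k-1}\eta_t\pi_t$ and $B=\sum_{t=i}^{k-1}\eta_t\pi_t(e_t+w_t')$. Then

$$y_k=\Pi y_i-Ab-B,\qquad\lambda A=1-\Pi,\qquad|B|\le A\bar e+C\Lambda\sqrt{aA(1+\Pi)}.$$

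*Proof.* The first identity follows by iteration, and the second by summing $\eta_t\lambda\pi_t=\pi_t-\pi_{t-1}$. The weights $\pi_t$ are positive, monotone and at most $1+\Pi$. Hence $I_u=\{t\in[i,k):\pi_t>u\}$ is an interval. The definition of $S$ and the Cauchy–Schwarz inequality give

$$\Big|\sum_t\eta_t\pi_tw_t'\Big|\le\int_0^{1+\Pi}a\Lambda\sqrt{|I_u|}\,du\le a\Lambda\Big((1+\Pi)\sum_t\pi_t\Big)^{1/2}.$$

Finally, $a\sum_t\pi_t\le CA$. ∎

We will use the following expansion twice. Let $p>0$, $r\ge0$, $\varrho^2=\|y\|^2+r^2>0$, and

$$Q=1-\frac{p\langle y,\Delta\rangle}{\varrho^2}+\frac p{2\varrho^2}\Big(\frac{(p+2)\langle y,\Delta\rangle^2}{\varrho^2}-\|\Delta\|^2\Big).$$

Taylor's theorem gives the first bound below, and the second is immediate:

$$\begin{aligned}\big|\varrho^p(\|y+\Delta\|^2+r^2)^{-p/2}-Q\big|&\le C\|\Delta\|^3/\varrho^3&&\text{if }\|\Delta\|\le\varrho/2,\\|Q|&\le C\|\Delta\|^3/\varrho^3&&\text{if }\|\Delta\|>\varrho/2.\end{aligned}\tag{7}$$

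**Lemma 3 (Hitting a small ball).** Fix $1\le n\le d$ and $p>(n+\rho-2)_+$. There are constants $c_0>0$ and $K\ge1$ with the following property.

Let $Ka\le r'\le r\le1$, $k=i+\lceil(r\Lambda/a)^2\rceil$ and $[i,k]\subset[N,4N]$. Let $y_t=P(z_t-\bar z)$, where the point $\bar z$ and the rank-$n$ orthogonal projection $P$ are $\mathcal F_i$-measurable. Let $T$ be a stopping time. Suppose that, on an event in $\mathcal F_i$, we have $i<T$, $\|y_i\|\le r$, and

$$\|h_t\|\le c_0,\qquad\langle y_t,h_t\rangle\ge-c_0a\qquad\text{for }i\le t<\min\{T,k\}.$$

Then, on that event,

$$\mathbb P\Big(T\le k\ \text{ or }\min_{i\le t\le k}\|y_t\|\le r'\ \Big|\ \mathcal F_i\Big)\ge c\,(r'/r)^p.$$

*Proof.* Let $V_t=\max\{\|y_t\|,r'/2\}^{-p}$. Let $\sigma$ be the earliest of $T$, $k$, and the first $t\ge i$ with $\|y_t\|\notin(r',2r)$. For $t<\sigma$, put $\varrho=\|y_t\|$ and $\Delta=-\eta_tP(h_t+w_t)$. Both cases of (7), taken with zero regularizing radius, give

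$$V_{t+1}\ge V_t\big(Q-C\|\Delta\|^3/\varrho^3\big).$$

By (5),

$$\mathbb E_t\langle y_t,\Delta\rangle^2\ge\eta_t^2s^2\varrho^2,\qquad\mathbb E_t\|\Delta\|^2\le\eta_t^2\big(s^2(n+\rho)+c_0^2\big),\qquad\mathbb E_t\|\Delta\|^3\le Ca^3.$$

For small $c_0$ and large $K$ it follows that

$$\mathbb E_tV_{t+1}\ge V_t\Big[1+\frac{p\eta_t^2}{2\varrho^2}\Big(s^2(p+2-n-\rho)-Cc_0-\frac CK\Big)\Big]\ge V_t\Big(1+\frac{ca^2}{r^2}\Big).$$

Thus $(1+ca^2/r^2)^{-(t-i)}V_t$, stopped at $\sigma$, is a bounded submartingale. If $\varpi$ denotes the probability in the statement, optional stopping gives

$$r^{-p}\le(2r)^{-p}+(r'/2)^{-p}\big(\varpi+e^{-c\Lambda^2}\big).$$

Since $r'/r\ge a$, the exponential term is $o((r'/r)^p)$, and the claim follows. ∎

## IV. Almost Sure Convergence Rate Analysis

### A. Strongly Convex Objectives

Near a nondegenerate minimizer the iterates fluctuate at distance $\sqrt a$. We count how many attempts they have to come much closer. The argument is local, so it also covers nonconvex objectives.

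**Theorem 1 (Rate at a nondegenerate minimizer).** Let $x^*$ be a stationary point near which $f$ is strongly convex, and let $\gamma<\kappa(\theta)$. Almost surely on the event $\{x_t\to x^*\}$,

$$\min_{i\le t}\|x_i-x^*\|^2=o(t^{-\gamma}).$$

In particular, if Assumption 3 holds and $\theta<1/2$, then

$$\min_{i\le t}\big(f(x_i)-f^*\big)=o(t^{-\gamma})\quad\text{and}\quad G_t=o(t^{-\gamma})\qquad\text{a.s.}$$

*Proof.* Take $x^*=0$, and fix $p>D-2$, to be chosen close to $D-2$. Choose $\mu,\delta>0$ such that $\langle\nabla f(x),x\rangle\ge\mu\|x\|^2$ and $\|\nabla f(x)\|\le\min\{q_0,c_0\}$ whenever $\|x\|\le\delta$. Here $c_0$ comes from Lemma 3 with $n=d$.

Put $\varepsilon=N^{-\gamma/2}$. Let $T$ be the first $t\ge N$ with $t=S$, $\|x_t\|>\delta$ or $\|x_t\|\le\varepsilon$. For $t<T$, (4), (6) and Young's inequality give

$$\langle z_t,h_t\rangle\ge\tfrac\mu4\|z_t\|^2-Ca^2\Lambda^2,\qquad\mathbb E_t\|z_{t+1}\|^2\le(1-ca)\|z_t\|^2+Ca^2.\tag{8}$$

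Start at any $i\le2N$ with $i<T$, and let $k=i+\lceil\Lambda^2/a\rceil$. Iterating (8) gives $\mathbb E_i[\|z_k\|^2\mathbf 1_{T>k}]\le Ca$. Hence, with conditional probability at least $1/2$, either $T\le k$ or $\|z_k\|\le C\sqrt a$.

By (8), Lemma 3 applies from time $k$ with $P=I$ and $r=C\sqrt a$. So, for $Ka\le r'\le\sqrt a$, with conditional probability at least $c(r'/\sqrt a)^p$ the process reaches $T$ or the set $\{\|z\|\le r'\}$ within $C\Lambda^2/a$ steps of $i$. We now derive a lower bound $\varpi$ for $\mathbb P(T\le i+C\Lambda^2/a\mid\mathcal F_i)$.

*Case $D(1-\theta)\ge2$.* We may assume $1-\theta<\gamma<\kappa(\theta)$, so that $a\Lambda\ll\varepsilon\ll\sqrt a$. Take $r'=\varepsilon/2$. By (6), no time before $T$ has $\|z_t\|\le r'$. Thus we can take $\varpi=c(\varepsilon/\sqrt a)^p$.

*Case $D(1-\theta)<2$.* We may assume $\gamma>2(1-\theta)$, so that $\varepsilon\le a$. Take $r'=Ka$, and suppose $\|z_t\|\le Ka$ at some $t<T$. Choose an integer $m\asymp\log\Lambda$ with $\beta^m\Lambda\le1$. With probability $c^m$, the next $m$ vectors $\zeta$ have norm at most $1$. After these steps, (3) gives $\|v\|\le Ca$ and $\|x\|\le Cam$.

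Given the past and the next stochastic gradient, the next iterate is an isotropic Gaussian with variance of order $a^2$ and mean of norm at most $Cam$. Its norm is at most $\varepsilon$ with probability at least $ce^{-Cm^2}(\varepsilon/a)^d$. Thus we can take $\varpi=N^{-o(1)}a^{p/2}(\varepsilon/a)^d$.

The interval $[N,2N]$ contains $cN^\theta/\Lambda^2$ consecutive attempts. As $p\downarrow D-2$, the exponent of $N$ in $N^\theta\varpi$ tends to $\frac{D-2}2(\kappa(\theta)-\gamma)$ in the first case and to $\frac d2(\kappa(\theta)-\gamma)$ in the second. Both are positive. For a suitable $p$, successive conditioning therefore gives $\mathbb P(T>2N)\le\exp(-N^c)$.

On $\{x_t\to0\}$, the first two conditions defining $T$ a.s. do not occur for large $N$. Hence $\min_{i\le2N}\|x_i\|^2\le N^{-\gamma}$ eventually. Since $\gamma<\kappa(\theta)$ is arbitrary, the first claim follows. Under Assumption 3 with $\theta<1/2$, Proposition 1 gives $x_t\to x^*$ a.s., and $L$-smoothness gives the remaining claims. ∎

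**Remark 1.** For $\theta<1/2$ we have $\kappa(\theta)>1-\theta>\theta$, so Theorem 1 improves the strongly convex rate of [1] for every step sequence allowed there. For example, $d=3$, $\rho=1/2$ and $\theta=1/3$ give exponent $10/9$ in place of $1/3$.

### B. Nonconvex Objectives

**Theorem 2 (Nonconvex rate beyond exponent $1/2$).** Suppose Assumption 4 holds, and define

$$\bar D=\max\{D,\,6+4/\nu\}+2(\rho-1)_+,\qquad\theta^*=\frac12+\frac1{2(\bar D-3)}.$$

If $1/2<\theta\le\theta^*$, then $G_t=o(t^{-\gamma})$ a.s. for every $\gamma<\theta$.

The proof divides time into windows. In each window the method has either a constant chance of decreasing $f$, or a polynomially small chance of visiting a point with a very small gradient.

Fix $\gamma\in(1-\theta,\theta)$ and a large integer $J$. Set

$$\varepsilon=N^{-\gamma/2},\quad\tau=\frac a{\varepsilon^2},\quad R=\sqrt{a\tau}=\varepsilon\tau,\quad m=\Big\lceil\frac\tau a\Big\rceil,\quad W=\frac{Na}\tau,\quad\omega=\tau^{1/(2J)}.$$

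Here $0<\log_N\tau<2\theta-1$. In particular, $\omega$ is a small positive power of $N$ and dominates every power of $\Lambda$. The conditions $\theta\le\theta^*$ and $\bar D\ge6+4/\nu$ imply

$$(2\theta-1)(2+\nu)\le\nu(1-\theta),\qquad(2\theta-1)(\bar D-2)\le2\theta.$$

Consequently, for every sufficiently large $J$,

$$\tau R^\nu\le\omega^{-8},\qquad a/\varepsilon=R\le\omega^{-8},\qquad\tau^{(\bar D-4)/2}\le\omega^{-5}W.\tag{9}$$

For $i\in[N,2N]$, let $b=\nabla f(z_i)$ and $H=\nabla^2f(z_i)$. We use coordinates in a measurably chosen orthonormal eigenbasis of $H$, with eigenvalues $\lambda_j$. The window starting at $i$ is called *flat* if

$$\lambda_j\ge-1/\tau\quad\text{and}\quad|b_j|\le\omega^2R\max\{\lambda_j,1/\tau\}\qquad\text{for all }j.$$

A flat window ends at $k=i+2m$. Any other window ends at the first $k$ with $\|z_k-z_i\|>\omega R$ or $k=i+\lceil\Lambda^2\rceil m$. If the former condition holds at its end, we say that the window *escapes*. All windows have length $o(N)$.

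**Lemma 4 (Descent over a window).** Let $[i,k]$ be a window with $i<S$.

(a) If $i\le t\le k$ and $t<S$, then $\|z_t-z_i\|\le C\omega^2R$.

(b) If $k<S$, then $f(z_k)\le f(z_i)+Ca\Lambda^2$. If in addition the window escapes, then $f(z_k)\le f(z_i)-\omega a$.

(c) If the window is not flat, then with probability at least $c$ given $\mathcal F_i$, it escapes or $S\le k$.

*Proof.* In a window that is not flat, (6) gives $\|z_t-z_i\|\le2\omega R$ before $S$. This proves (a) for such windows.

*Large gradient.* Suppose $\|b\|>q_0/2$, so that the window is not flat, and suppose $k<S$. Throughout the window $\nabla f(x_t)=b+o(1)$, so (4) gives $\langle b,h_t\rangle\ge c\|b\|$. By (6), the length $n=k-i$ satisfies $n\ge c\omega R/(a\Lambda)\gg\Lambda^2$. Hence

$$\langle b,z_k-z_i\rangle\le-\|b\|a(cn-\Lambda\sqrt n)\le-c\|b\|an.$$

This forces $can\le2\omega R$, so $n<m$ and the window escapes. By smoothness,

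$$f(z_k)-f(z_i)\le-c\omega R/\Lambda+2L\omega^2R^2\le-\omega a.$$

This proves (b) and (c) in this case.

*Linearization.* From now on let $\|b\|\le q_0/2$. As long as $t<S$ and $\|z_t-z_i\|\le\omega^3R$, (4), (6) and (9) give

$$h_t=\nabla f(x_t)=b+H(z_t-z_i)+e_t,\qquad\|e_t\|\le M(\omega^3R)^{1+\nu}+Ca\Lambda\le\varepsilon/\omega.\tag{10}$$

So Lemma 2 applies to each coordinate of $z_t-z_i$. On every subinterval of the window, $A\le C\Lambda^2\tau(1+\Pi)$. Since $\tau\varepsilon^2=a$, Lemma 2 yields

$$B^2\le Ca\Lambda^2A(1+\Pi).\tag{11}$$

If $\lambda_j\ge-1/\tau$ and $t\le i+2m$, then on $[i,t]$ we have $\Pi\le C$, and

$$(z_t-z_i)_j=-Ab_j-B,\qquad A\le\frac C{\max\{\lambda_j,1/\tau\}},\qquad|B|\le C\Lambda R.\tag{12}$$

For $t=i+m$ we also have $A\ge c/\max\{\lambda_j,1/\tau\}$. Both bounds on $A$ follow from $\lambda_jA=1-\Pi$ if $\lambda_j\ge1/\tau$, and from $\pi_t\asymp1$ otherwise. In a flat window, (12) and induction on $t$ prove (a), and (10) remains valid throughout.

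*Proof of (b).* Let $y=(z_k-z_i)_j$. Substituting $b_j=-(y+B)/A$ and $\lambda_jA=1-\Pi$, and then using Young's inequality and (11), we get

$$b_jy+\frac{\lambda_j}2y^2=-\frac{(1+\Pi)y^2}{2A}-\frac{By}A\le-\frac{(1+\Pi)y^2}{4A}+\frac{B^2}{A(1+\Pi)}\le-\frac{cy^2}{\Lambda^2\tau}+Ca\Lambda^2.$$

By (a) and (9), the remainder in the second-order expansion of $f$ at $z_i$ is at most $C(\omega^2R)^{2+\nu}\le a$. Summing over $j$ gives

$$f(z_k)-f(z_i)\le-\frac{c\|z_k-z_i\|^2}{\Lambda^2\tau}+Ca\Lambda^2.$$

This implies both claims, since $R^2/\tau=a$.

*Proof of (c).* Suppose first that all $\lambda_j\ge-1/\tau$. Then some $|b_j|>\omega^2R\max\{\lambda_j,1/\tau\}$. If the window lasts until $i+m<S$, then (12) and the lower bound on $A$ give a displacement of at least $c\omega^2R-C\Lambda R>\omega R$. So the window escapes or $S\le k$.

Otherwise, fix $j$ with $\lambda=\lambda_j<-1/\tau$. Take the weights of Lemma 2 on the full interval $[i,i+\lceil\Lambda^2\rceil m]$. They are $\mathcal F_i$-measurable, with $\Pi\ge e^{c\Lambda^2}$ and $A/\Pi\le1/|\lambda|$. Put

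$$\psi_t=\eta_t\pi_t/\Pi,\qquad Y=Ab_j/\Pi+\sum_t\psi_tw_{t,j}.$$

If the window does not escape and $k<S$, then Lemma 2, (10) and $\tau|\lambda|>1$ give

$$|Y|\le\frac{\omega R}\Pi+\frac\varepsilon{\omega|\lambda|}=o\big(\sqrt{a/|\lambda|}\big).\tag{13}$$

The first $\lfloor1/(a|\lambda|)\rfloor$ weights $\psi_t$ are of order $a$. By (5), therefore,

$$\mathbb E_iY^2\ge(Ab_j/\Pi)^2+s^2\sum_t\psi_t^2\ge ca/|\lambda|.$$

The sub-Gaussian bound gives $\mathbb E_iY^4\le C(Ab_j/\Pi)^4+C(\sum_t\psi_t^2)^2\le C(\mathbb E_iY^2)^2$. By the Paley–Zygmund inequality, $Y^2\ge\frac12\mathbb E_iY^2$ with conditional probability at least $c$. On that event (13) fails, which proves (c). ∎

In a flat window, the set where the gradient is small resembles an ellipsoid whose axes may have very different lengths. We will reach it through a sequence of spatial scales. The next lemma bounds the total cost of these scales. Define

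$$\varphi(0)=-2,\qquad\varphi(n)=(n+\rho-2)_+\quad(n\ge1).$$

**Lemma 5 (Counting scales).** Let $(k_j)$ be a list of at most $d$ integers in $[0,J]$. Call $j$ *active at level $l$* if $J-k_j\le l<2J-2k_j$, and let $n_l$ be the number of such $j$. Then

$$\sum_{l=0}^{u-1}\varphi(n_l)\le(\bar D-4)J\qquad\text{for }1\le u\le2J.$$

*Proof.* Let $d'=\max\{d,8\}$ and $\chi=(\rho-1)_+$. Since $6+4/\nu\ge10$, we have $d'+\rho+\chi\le\bar D$. An entry equal to $J$ is never active, so we may pad the list to length $d'$ and order it as $k_1\ge\dots\ge k_{d'}$.

Put $\iota_j=\min\{2k_j,J\}$. Index $j$ is active at $\min\{k_j,J-k_j\}\le\iota_j/2$ levels below $J$. If $u\le J$, the bound $\varphi(n)\le n+\chi$ shows that the sum is at most $(d'/2+\chi)J\le(\bar D-4)J$.

Now let $u>J$. At most $(\iota_1+\iota_2)/2$ levels below $J$ have $n_l\ge1$. This is trivial if $k_2\ge J/2$. Otherwise, the indices $j\ge2$ can be active only at the last $k_2=\iota_2/2$ of these levels, and index $1$ adds at most $\iota_1/2$ more. Since $\varphi(n)\le n+\mathbf 1_{n\ge1}+\chi-2$,

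$$\sum_{l<J}\varphi(n_l)\le(\chi-2)J+\frac12\sum_{j\le d'}\iota_j+\frac{\iota_1+\iota_2}2\le(\chi-2)J+\sum_{j\le d'-2}\iota_j.$$

The last step uses $\iota_{d'-1}+\iota_{d'}\le\iota_3+\iota_4$.

For $l\ge J$, index $j$ is active exactly when $l<2J-\iota_j$. The active indices then form a final segment of the list, so $(n_l-2)_+$ counts those with $j\le d'-2$. Since $\varphi(n)\le\rho+(n-2)_+$, and this upper bound is nonnegative,

$$\sum_{J\le l<u}\varphi(n_l)\le\rho J+\sum_{j\le d'-2}(J-\iota_j).$$

The two estimates add up to $(d'+\rho+\chi-4)J$. ∎

For the rest of this section, $T$ is the first $t\ge N$ with $t=S$ or $\|\nabla f(x_t)\|\le\omega^5\varepsilon$.

**Lemma 6 (Hitting in a flat window).** If a flat window starts at $i<T$, then

$$\mathbb P(T\le i+2m\mid\mathcal F_i)\ge c\,\omega/W.$$

*Proof.* All pathwise estimates below concern times in the window that precede $T$, so (10) and (11) apply.

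Call $j$ *fast* if $\lambda_j\ge\omega^2/\tau$. For any other $j$, flatness and Lemma 4(a) give

$$|b_j+\lambda_j(z_t-z_i)_j|\le C\omega^4\varepsilon.\tag{14}$$

For fast $j$, put $y_{t,j}=(z_t-z_i)_j+b_j/\lambda_j$, so that $h_{t,j}=\lambda_jy_{t,j}+e_{t,j}$. Let $k_j\le J-1$ be the least nonnegative integer with $\lambda_j\ge\omega^{-2k_j}$. Define

$$r_l=R\omega^{-l},\qquad m_l=\lceil\Lambda^7r_l^2/a^2\rceil,\qquad l_j=2J-2k_j.$$

Since $\omega^{-2k_j}\le\lambda_j\le\omega^{2-2k_j}$, we have $\sqrt{a/\lambda_j}\le r_{J-k_j}$ and $\lambda_jr_{l_j}\le\omega^2\varepsilon$.

Apply Lemma 2 to $y_{t,j}$, whose recursion has no constant term. For $i+m\le t\le t'$, (11) gives

$$|y_{t,j}|\le C\Lambda r_{J-k_j},\qquad|y_{t',j}|\le|y_{t,j}|+C\Lambda a\sqrt{t'-t}.\tag{15}$$

For the first bound, use $|y_{i,j}|\le\omega^2R$, $\Pi\le e^{-c\omega^2}$ and $A\le1/\lambda_j$ on $[i,t]$. For the second, use $\Pi\le1$ and $A\le Ca(t'-t)$ on $[t,t']$.

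For $1\le l\le2J$, call a time $t\ge i+m$ *$l$-good* if every fast $j$ satisfies

$$|y_{t,j}|\le\begin{cases}\Lambda^2r_l,&l<l_j,\\ l\,\Lambda^5r_{l_j},&l\ge l_j.\end{cases}$$

Define active indices and $n_l$ as in Lemma 5. Three facts hold before $T$.

1. The time $i+m$ is $1$-good, by (15).
2. No time is $2J$-good. At such a time, $\lambda_j|y_{t,j}|\le\omega^3\varepsilon$ for all fast $j$. With (10) and (14), this would give $\|\nabla f(x_t)\|\le\omega^5\varepsilon$.
3. Suppose $t$ is $l$-good, $t\le t'\le t+m_l$, and $|y_{t',j}|\le\Lambda^2r_{l+1}$ for all $j$ active at level $l$. Then $t'$ is $(l+1)$-good. Indeed, indices with $l<J-k_j$ are covered by the first bound in (15). For indices with $l\ge l_j$, the second bound adds at most $C\Lambda^{9/2}r_l\le\Lambda^5r_{l_j}$.

Let $E_{2J}=0$ and $E_l=(\varphi(n_l)+E_{l+1})_+$. We claim that, for $i+m\le t\le i+2m-m_l$, on the event that $t<T$ and $t$ is $l$-good,

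$$\mathbb P(T\le t+m_l\mid\mathcal F_t)\ge\varpi_l:=c_l\,\omega^{-E_l-(2J-l)/J},\tag{16}$$

with constants $c_l\in(0,1]$. We use downward induction on $l$. The case $l=2J$ is vacuous by fact 2.

If $n_l=0$, fact 3 shows that every time in $[t,t+m_l]$ before $T$ is $(l+1)$-good. This interval contains at least $\omega^2/4$ consecutive intervals of length $m_{l+1}$. The probability in (16) is therefore at least

$$1-(1-\varpi_{l+1})^{\omega^2/4}\ge c\min\{1,\omega^2\varpi_{l+1}\},$$

which proves (16) in this case.

If $n_l\ge1$, apply Lemma 3 to the vector of active coordinates, with

$$r=\sqrt d\,\Lambda^2r_l,\qquad r'=\Lambda^2r_{l+1},\qquad p=\varphi(n_l)+1/J.$$

Its hypotheses hold because $r\le1$, $r'\ge\varepsilon\gg a$, $\|h_t\|\le C\omega^2R\to0$, and

$$\sum_{j\text{ active}}y_{t,j}h_{t,j}\ge-C\Lambda R\varepsilon/\omega=-o(a).$$

So with probability at least $c\omega^{-p}$, within $m_l/2$ steps the process reaches $T$ or, by fact 3, an $(l+1)$-good time. Since $m_{l+1}\le m_l/2$, the induction hypothesis gives (16).

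Finally, $n_0=0$, so Lemma 5 gives

$$E_1=\max_{1\le u\le2J}\sum_{l=1}^{u-1}\varphi(n_l)\le(\bar D-4)J+2.$$

Since $m_1\le m$, fact 1 and (16) bound the required probability below by $c\omega^{-4}\tau^{-(\bar D-4)/2}$. By (9), this is at least $c\omega/W$. ∎

*Proof of Theorem 2.* Cover $[N,2N]$ by consecutive windows, the first starting at $N$.

The steps are not square summable, so we first bound the growth of $F_t=1+f(z_t)-f^*$. Suppose $S=\infty$. At most $N/m\le W$ windows end by time $2N$ without escaping. By Lemma 4(b), the starting time $i$ of the last window satisfies $F_i\le F_N+CWa\Lambda^2$. Lemma 4(a), (9), smoothness and the inequality $\|\nabla f\|^2\le2L(f-f^*)$ then give

$$F_{2N}\le(1+C\omega^{-6})\big(F_N+CWa\Lambda^2\big).$$

Here $Wa=N^{\theta-\gamma}$ is a positive power of $N$. Iterating over powers of two and using Lemma 1, we obtain $F_N=O(Wa\Lambda^2)$ a.s. Hence the event

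$$\mathcal A=\{F_N\le Wa\Lambda^3\}\in\mathcal F_N$$

holds a.s. for all large $N$.

Now consider the windows that start before $\min\{T,2N\}$. Let $U_1$ count the flat ones and $U_2$ the others. Among the latter, let $U_3$ count those that escape or contain $S$. At most one of the windows considered contains $T$. Summing the conditional probabilities in Lemma 6 and Lemma 4(c) therefore gives

$$\mathbb EU_1\le CW/\omega,\qquad\mathbb E[U_2\mathbf 1_{\mathcal A}]\le C\,\mathbb E[U_3\mathbf 1_{\mathcal A}].$$

All these windows except the last end before $S$. Summing Lemma 4(b) over them and using $f\ge f^*$, we get

$$\omega a(U_3-1)\le F_N+Ca\Lambda^2(U_1+U_2).$$

Since $\Lambda^2/\omega\to0$ and $W\ge\omega$, the last three inequalities imply

$$\mathbb E[(U_1+U_2)\mathbf 1_{\mathcal A}]\le CW\Lambda^3/\omega.$$

If $T>2N$, the windows cover $[N,2N]$, so $U_1+U_2\ge cW/\Lambda^2$. Markov's inequality gives

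$$\mathbb P(\mathcal A\cap\{T>2N\})\le C\Lambda^5/\omega,$$

which is summable. Together with Lemma 1, this shows that $G_{2N}\le\omega^{10}N^{-\gamma}$ a.s. for all large $N$. Since $G_t$ is nonincreasing, letting $J\to\infty$ and $\gamma\uparrow\theta$ along sequences proves the theorem. ∎

**Remark 2.** If $\nu=1$, $\rho\le1$ and $D\le10$, then $\theta^*=4/7$. In this range the iterates themselves attain, almost surely and without knowledge of the horizon, the exponent that [10] obtains for an average of iterates.

## V. Lower Bound Analysis

Two mechanisms limit the rate. Gradient noise that is tangent to the spheres around a minimizer keeps the iterates away from it. A long, gentle slope prevents fast progress when the steps are small.

**Theorem 3 (Lower bounds).** Let $d\ge2$ and $D>2$. Fix the method, its parameters and steps satisfying (1).

(a) Let $f(x)=\frac12\|x\|^2$ and $x_1\ne0$. There is an oracle satisfying Assumption 2 such that, for every $\gamma>\kappa(\theta)$, a.s. $G_t\ge t^{-\gamma}$ for all large $t$.

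(b) For every $\gamma>\theta$ there is an $f$ satisfying Assumptions 1 and 4 such that, with exact gradients, a.s. $G_t\ge t^{-\gamma}$ for all large $t$.

*Proof of (a).* Let $n(x)$ be a measurable unit vector orthogonal to $x$. Take $g_t=x_t+\sigma_g\xi_tn(x_t)$, where the $\xi_t$ are independent uniform signs. Both values of $g_t$ have the same norm, so $h_t$ is a multiple of $x_t$ and $\|h_t\|\le\|x_t\|$.

Fix $0<p<D-2$. For $r\ge a\Lambda^2$, define

$$\varrho_t^2=\|z_t\|^2+r^2,\qquad V_t=\varrho_t^{-p}\mathbf 1_{t<S},\qquad\Delta=z_{t+1}-z_t.$$

If $\|\Delta\|>\varrho_t/2$, then $V_{t+1}=0$ by (6). So in all cases (7) gives $V_{t+1}\le V_t(Q+C\|\Delta\|^3/\varrho_t^3)$.

Let $t<S$. Then $\|x_t\|\le2\varrho_t$, so the linear term of $Q$ has conditional mean at most $Ca$. The cubic term has conditional mean $o(a^2/\varrho_t^2)$. If $\varrho_t^2>a$, the quadratic term has conditional mean $O(a)$. If $\varrho_t^2\le a$, clipping is inactive and $|\langle z_t,n(x_t)\rangle|\le Ca\Lambda=o(\varrho_t)$, so

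$$\mathbb E_t\|\Delta\|^2\ge\eta_t^2s^2D,\qquad\mathbb E_t\langle z_t,\Delta\rangle^2\le\eta_t^2\varrho_t^2(s^2+o(1)).$$

Since $p+2<D$, both cases give $\mathbb E_tV_{t+1}\le V_t(1+Ca-2ca^2/\varrho_t^2)$. The quantity $(C+1)a-ca^2/\varrho_t^2$ is positive only when $\varrho_t^2$ exceeds a constant multiple of $a$. Therefore

$$\mathbb E_tV_{t+1}\le(1-a)V_t-ca^2V_t/\varrho_t^2+Ca^{1-p/2}.\tag{17}$$

Iterating from $V_N\le r^{-p}$ gives $\mathbb EV_{2N}\le Ca^{-p/2}$. By (17), $V_t+C(4N-t)a^{1-p/2}$ is a nonnegative supermartingale on $[2N,4N]$. Its maximal inequality gives

$$\mathbb P\big(\exists\,t\in[2N,4N]:\ t<S,\ \|z_t\|\le r\big)\le CNa\,(r/\sqrt a)^p.\tag{18}$$

Summing (17) instead gives

$$\sum_{t=2N}^{4N-1}\mathbb P(t<S,\ \|z_t\|\le r)\le CN(r/\sqrt a)^{p+2}.\tag{19}$$

Put $\varepsilon=N^{-\gamma/2}$. Let $\mathcal B$ be the event that $S=\infty$ and $\|x_t\|\le\varepsilon$ for some $t\in(2N,4N]$.

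If $D(1-\theta)>2$, we may assume $\kappa(\theta)<\gamma<2(1-\theta)$. Then (6) and (18) with $r=2\varepsilon$ give

$$\mathbb P(\mathcal B)\le CN^\theta(\varepsilon/\sqrt a)^p.$$

If $D(1-\theta)\le2$, then $\varepsilon\le a$, and we take $r=a\Lambda^2$. By (6), $\|x_{t+1}\|\le\varepsilon$ and $t+1<S$ imply $\|z_t\|\le r$. The Gaussian term in (3) gives $\mathbb P(\|x_{t+1}\|\le\varepsilon\mid\mathcal F_t)\le C(\varepsilon/a)^d$. Hence, by (19),

$$\mathbb P(\mathcal B)\le CN(\sqrt a\,\Lambda^2)^{p+2}(\varepsilon/a)^d.$$

As $p\uparrow D-2$, the exponents of $N$ in these two bounds tend to $\frac{D-2}2(\kappa(\theta)-\gamma)$ and $\frac d2(\kappa(\theta)-\gamma)$, which are negative. By Borel–Cantelli and Lemma 1, a.s. $\|x_t\|^2>t^{-\gamma}$ for all large $t$. Almost surely no iterate equals $0$, so $G_t\ge t^{-\gamma}$ eventually.

*Proof of (b).* For $\delta>0$, let

$$f(x)=\int_{x^{(1)}}^\infty(1+u^2)^{-(1+\delta)/2}\,du,$$

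where $x^{(1)}$ is the first coordinate. This function and each of its derivatives are bounded, so Assumptions 1 and 4 hold.

Put $Z_t=z_t^{(1)}$. Since $|h_t^{(1)}|\le(1+|x_t^{(1)}|^2)^{-1/2}$, we have $|Z_th_t^{(1)}|\le1+C\|v_t\|$. Thus

$$\mathbb E_tZ_{t+1}^2\le Z_t^2+C\eta_t(1+\|v_t\|).$$

By (3), $\sup_t\mathbb E\|v_t\|<\infty$. Optional stopping then gives $\mathbb P(\max_{t\le N}Z_t^2\ge N^{\theta+\delta})\le CN^{-\delta}$. Lemma 1 shows that $v_t\to0$ a.s., so $\max_{i\le t}|x_i^{(1)}|^2=O(t^{\theta+\delta})$ a.s. Consequently $1/G_t=O(t^{(\theta+\delta)(1+\delta)})$ a.s. Choosing $\delta$ with $(\theta+\delta)(1+\delta)<\gamma$ finishes the proof. ∎

For a fixed method and step sequence, the *worst-case exponent* of a class of problems is the supremum of all $\gamma$ such that $G_t=O(t^{-\gamma})$ a.s. on every problem in the class.

**Corollary 1 (Exact exponents).** Let $d\ge2$ and $D>2$.

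(a) Under Assumptions 1–3, the worst-case exponent is $\kappa(\theta)$ for every $\theta<1/2$. The same holds for $\min_{i\le t}(f(x_i)-f^*)$.

(b) Suppose $\sigma_g\le q\sigma_{CN}$ and $D\ge6+4/\nu$. Under Assumptions 1, 2 and 4, the largest worst-case exponent among all steps satisfying (1) is

$$\frac12+\frac1{2\big(d-3+\sigma_g^2/(q\sigma_{CN})^2\big)}.$$

*Proof.* Part (a) combines Theorem 1 with Theorem 3(a).

In part (b) we have $\bar D=D$, so the displayed number is $\theta^*$. Theorem 2 attains it at $\theta=\theta^*$. By Theorem 3, the worst-case exponent never exceeds $\min\{\theta,\kappa(\theta)\}$. The first branch of (2) is decreasing, because $D>4$, and equals $\theta^*$ at $\theta^*$. The second branch is affine in $\theta$, with endpoint values $4/D$ and $2/d$. Both are below $1/2$, since $D\ge10$ and $d\ge9$. Hence $\min\{\theta,\kappa(\theta)\}\le\theta^*$ for all $\theta\in(0,1)$. ∎

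**Remark 3 (Role of the noise parameters).** Because $q>\sigma_g$, the condition $\sigma_g\le q\sigma_{CN}$ holds whenever $\sigma_{CN}\ge1$. The exact exponents depend on $q$, $\sigma_g$ and $\sigma_{CN}$ only through $\rho$, and they do not depend on $\beta$. If $\sigma_g>0$, increasing the injected noise strictly increases them.

## VI. Conclusion

We determined the exact a.s. best-iterate exponent of SGD-CN, SHB-CN and SNAG-CN on smooth strongly convex problems with $d\ge2$ and $D>2$. For nonconvex problems with a Hölder Hessian, we showed that the same methods exceed exponent $1/2$ in every fixed dimension, and we found the optimal exponent when $\rho\le1$ and $D\ge6+4/\nu$. This answers, at the level of exponents, the question in [1] about the dependence on the clipping threshold and the two noise levels.

The results are asymptotic, their constants depend on $d$, and the nonconvex gain over $1/2$ is about $1/(2d)$ in high dimension. Like the rates in [1], they assert that a good iterate exists without identifying it, so they do not conflict with lower bounds for estimating a minimizer. Our optimality statements concern steps of the form (1). The exact nonconvex exponent remains open when $\rho>1$ or $D<6+4/\nu$.

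## References

[1] A. Mukherjee and J. Liu. Almost sure convergence analysis of stochastic gradient methods with clipping and additive noise. arXiv:2609.12119, 2026.

[2] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. In *ACM Conference on Computer and Communications Security*, 2016.

[3] A. Koloskova, H. Hendrikx, and S. U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. In *International Conference on Machine Learning*, 2023.

[4] O. Sebbouh, R. M. Gower, and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. In *Conference on Learning Theory*, 2021.

[5] J. Liu and Y. Yuan. On almost sure convergence rates of stochastic gradient methods. In *Conference on Learning Theory*, 2022.

[6] M. Pelletier. On the almost sure asymptotic behaviour of stochastic algorithms. *Stochastic Processes and their Applications*, 78, 1998.

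[7] Z. Liu. On the last-iterate convergence of clipped gradient methods. arXiv:2610.21026, 2026.

[8] W. Ou, A. Paudice, and X. Wang. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151, 2026.

[9] A. Armacki, D. Bajović, D. Jakovetić, S. Kar, and A. H. Sayed. Tight long-term tail decay of (clipped) SGD in non-convex optimization. arXiv:2602.05657, 2026.

[10] C. Fang, Z. Lin, and T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. In *Conference on Learning Theory*, 2019.

[11] Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. In *International Conference on Machine Learning*, 2020.

[12] A. Dvoretzky and P. Erdős. Some problems on random walk in space. In *Second Berkeley Symposium on Mathematical Statistics and Probability*, 1951.

[13] J. Lamperti. Criteria for the recurrence or transience of stochastic process. I. *Journal of Mathematical Analysis and Applications*, 1, 1960.

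[14] N. Georgiou, M. V. Menshikov, A. Mijatović, and A. R. Wade. Anomalous recurrence properties of many-dimensional zero-drift random walks. *Advances in Applied Probability*, 48(A), 2016.
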